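\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Sharp limits on dependence in stochastic comparisons of parallel systems with proportional odds components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parallel systems of $n$ components whose lifetimes follow the proportional odds (PO) model and are coupled by an Archimedean survival copula. We ask how much positive dependence is compatible with the rule that weak supermajorization of the odds ratios orders the system lifetimes in the usual stochastic order. As $n\to\infty$, the supremum of Kendall's tau over the copulas obeying this rule has exact order $n^{-(1+\sqrt2)}/\log n$. Over shared frailty copulas it is $(4/9+o(1))2^{-n}$. We also show that log-concavity of the generator $\varphi$ does not imply the rule for any $n\ge2$, whereas log-concavity of $(-1)^{n-1}\varphi^{(n-1)}$ does.
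\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be the lifetimes of $n$ components. Connected in series, they work until $X_{1:n}=\min_iX_i$, and connected in parallel, until $X_{n:n}=\max_iX_i$. Majorization is the standard way to describe how heterogeneity of the components affects these two lifetimes. Many such comparisons were first proved for independent components and later extended to dependent ones under sufficient conditions on the copula. This paper determines how far one such extension can go.

The components follow the proportional odds (PO) model \cite{benn,mo} if the odds that component $i$ survives beyond time $x$ are $\alpha_i\bar F(x)/F(x)$. Here $F=1-\bar F$ is a baseline distribution function, which we take to be continuous, and $\alpha_i>0$. Equivalently,
$$\bar F_{\alpha_i}(x)=\frac{\alpha_i\bar F(x)}{1-(1-\alpha_i)\bar F(x)}.$$
We write $X\sim PO(\bar F,\ba,\varphi)$ if, in addition, the survival copula is Archimedean with generator $\varphi$:
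\begin{equation}\label{model}
P(X_1>x_1,\ldots,X_n>x_n)=\varphi\Big(\sum_{i=1}^n\varphi^{-1}\big(\bar F_{\alpha_i}(x_i)\big)\Big).
\end{equation}
For $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\bb,\varphi)$, the comparison of interest is
\begin{equation}\label{rule}
\ba\stackrel{w}{\succeq}\bb\quad\text{implies}\quad X_{n:n}\le_{st}Y_{n:n},
\end{equation}
where $\stackrel{w}{\succeq}$ is weak supermajorization and $\le_{st}$ is the usual stochastic order.

Kundu et al.\ \cite{khn} obtained (\ref{rule}) for independent components. Li and Fang \cite{lf} compared maxima under Archimedean dependence in the proportional hazard rate model. Panja et al.\ \cite{pkp} studied model (\ref{model}) and proved that the series analogue of (\ref{rule}) holds for every generator. Their Theorem 4.1 and Corollary 4.1 state (\ref{rule}) for log-concave generators. Although the model is described there by a survival copula, the calculation for parallel systems applies the Archimedean formula to the marginal \emph{distribution} functions. It therefore concerns a second model, in which the ordinary copula is Archimedean, and for that model the result is valid. The same formula for the maximum is used for dispersive and star orders in \cite{pkp2}. Torrado \cite{tor} and Arab et al.\ \cite{aho} gave sufficient conditions for comparing maxima under an ordinary Archimedean copula with general marginal families. Arab et al.\ also treated other order statistics by iterated differences of the generator, a representation that we use below. We know of no earlier result on the largest dependence that (\ref{rule}) permits in model (\ref{model}).

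The two models behave very differently. In the second one, $\varphi(z)=1/(1+z)$ gives
$$P(X_{n:n}\le x)=\Big(1+\frac{\bar F(x)}{F(x)}\sum_i\alpha_i\Big)^{-1},$$
so the comparison holds in every dimension with Kendall's tau equal to $1/3$. For model (\ref{model}), let $\cP_n$ be the set of generators that satisfy (\ref{rule}) for all $\ba,\bb\in(0,\infty)^n$, and let $\tau(\varphi)$ be Kendall's tau of a pair of components. Our main result (Theorems \ref{upper} and \ref{lower}) is that there are absolute constants $c,C>0$ such that, for all large $n$,
\begin{equation}\label{main}
\frac{c}{n^{1+\sqrt2}\log n}\ \le\ \sup_{\varphi\in\cP_n}\tau(\varphi)\ \le\ \frac{C}{n^{1+\sqrt2}\log n}.
\end{equation}
The upper bound covers all $n$-dimensional Archimedean generators, so it limits every possible sufficient condition for (\ref{rule}) in this model. The lower bound comes from an explicit generator. If $\varphi$ must be the Laplace transform of a frailty, the supremum drops to $(4/9+o(1))2^{-n}$. In contrast, the most negative value of Kendall's tau available in dimension $n$ is attained in $\cP_n$.

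The paper is arranged as follows. Section 2 collects definitions and known facts. Section 3 gives a criterion for (\ref{rule}), a simple sufficient condition, and counterexamples with log-concave generators. Sections 4 and 5 prove the two bounds in (\ref{main}). Section 6 treats shared frailties, and Section 7 gives applications.

\section{Preliminaries}
The words increasing and decreasing are used in the weak sense. For a vector $\ba$, let $\alpha_{(1)}\le\cdots\le\alpha_{(n)}$ be its ordered coordinates.

\begin{definition}\cite{moa}
We write $\ba\stackrel{w}{\succeq}\bb$ if $\sum_{i\le j}\alpha_{(i)}\le\sum_{i\le j}\beta_{(i)}$ for $j=1,\ldots,n$. If equality holds for $j=n$, we write $\ba\stackrel{m}{\succeq}\bb$. A function $G$ is Schur-convex if $\ba\stackrel{m}{\succeq}\bb$ implies $G(\ba)\ge G(\bb)$. For random variables, $U\le_{st}W$ means that $P(U>x)\le P(W>x)$ for all $x$.
\end{definition}

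\begin{definition}\cite{mn}
For $n\ge2$, the class $\cG_n$ of $n$-dimensional Archimedean generators consists of the continuous $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ such that, on $(0,\infty)$, the functions $\psi_j=(-1)^j\varphi^{(j)}$ exist and are nonnegative for $j\le n-2$, and $\psi_{n-2}$ is decreasing and convex.
\end{definition}

Let $\psi_{n-1}$ be minus the right derivative of $\psi_{n-2}$. Throughout, we put
$$f=\psi_1=-\varphi',\qquad z_\infty=\sup\{z:\varphi(z)>0\},\qquad \Delta_th(z)=h(z)-h(z+t).$$
The functions $\psi_0,\ldots,\psi_{n-1}$ are positive on $(0,z_\infty)$, are decreasing, and vanish at infinity. Rescaling the argument of $\varphi$ does not change the copula.

\begin{lem}\cite[Theorem 3.A.8]{moa}\label{lweak}
A function $G$ on $(0,\infty)^n$ satisfies $G(\ba)\ge G(\bb)$ whenever $\ba\stackrel{w}{\succeq}\bb$ if and only if it is decreasing and Schur-convex.
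\end{lem}

\begin{lem}\cite{mn,wil}\label{lwil}
Every $\varphi\in\cG_n$ has the form $\varphi(z)=\E(1-z/R)_+^{n-1}$ for a positive random variable $R$. The minimum of $\tau$ on $\cG_n$ is $-1/(2n-3)$, and it is attained by $(1-z)_+^{n-1}$.
\end{lem}

We also use the formula $\tau(\varphi)=1-4\int_0^\infty zf(z)^2dz$ \cite{nel}. If $\varphi$ is twice continuously differentiable on $(0,\infty)$, integration by parts gives $\int_0^\infty z(\varphi^2)''dz=1$. Hence
\begin{equation}\label{tau}
\tau(\varphi)=2\int_0^\infty z\,(\varphi\varphi''-f^2)\,dz,\qquad 2\int_0^\infty zf^2\,dz\le1.
\end{equation}

\section{Parallel systems with PO components coupled by an Archimedean survival copula}
Put $\zeta(a)=\varphi^{-1}(a/(1+a))$ for $a>0$. This function is convex and strictly decreasing. By inclusion and exclusion, if $0<F(x)<1$ and $s=\bar F(x)/F(x)$, then
$$P(X_{n:n}\le x)=G(s\ba),\qquad\text{where}\quad G(\boldsymbol a)=\Delta_{z_1}\cdots\Delta_{z_n}\varphi(0),\quad z_i=\zeta(a_i).$$
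The function $G$ is decreasing, being a joint distribution function evaluated at $(z_1,\ldots,z_n)$. By Lemma \ref{lweak}, $\varphi\in\cP_n$ if and only if $G$ is Schur-convex. In particular, $\cP_n$ does not depend on the baseline. With $\psi=\Delta_{z_3}\cdots\Delta_{z_n}\varphi$, we have
\begin{equation}\label{two}
G(\boldsymbol a)=\psi(0)-\psi(z_1)-\psi(z_2)+\psi(z_1+z_2).
\end{equation}

\begin{lem}\label{crit}
Let $\varphi\in\cG_n$, and let $f$ be continuous on $(0,z_\infty)$, which is automatic for $n\ge3$. Then $\varphi\in\cP_n$ if and only if $K(z_1)\le K(z_2)$ for all $z_1,\ldots,z_n\in(0,z_\infty)$ with $z_1<z_2$, where
$$K(z)=\frac{(1-\varphi(z))^2\,(g(z)-g(S))}{f(z)},\qquad g=\Delta_{z_3}\cdots\Delta_{z_n}f,\qquad S=z_1+z_2.$$
\end{lem}
\pf The symmetric function $G$ is Schur-convex exactly when it increases along every path $(a+e,a-e,a_3,\ldots,a_n)$, $0\le e<a$. Along such a path $G$ is locally Lipschitz and $S$ is increasing. We have $\zeta'(a_i)=-(1-\varphi(z_i))^2/f(z_i)$, and $-g$ is the right derivative of $\psi$. So the right derivative of (\ref{two}) in $e$ is $K(z_2)-K(z_1)$.\eop

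\begin{lem}\label{nec}
Let $\varphi\in\cP_n$ and $1\le N\le n-2$. Let $\psi$ be either $\Delta_t^N\varphi$ with $0<t<z_\infty$, or $\psi_N$. Then $\psi\circ\zeta$ is concave, and $(1-\varphi)\psi/\varphi$ is increasing on $(0,z_\infty)$.
\end{lem}
\pf First let $\psi$ be as in (\ref{two}), and put $\bar z=\zeta((a_1+a_2)/2)$. Schur-convexity gives
$$\psi(z_1)+\psi(z_2)-2\psi(\bar z)\le\psi(z_1+z_2)-\psi(2\bar z).$$
The right side is at most $0$, since $z_1+z_2\ge2\bar z$ and $\psi$ is decreasing. So the continuous function $\psi\circ\zeta$ is concave. Set $N$ of the increments equal to $t$ and let the others tend to $z_\infty$. This gives concavity for $\Delta_t^N\varphi$. Dividing by $t^N$ and letting $t\to0$ gives it for $\psi_N$. Finally, $\psi(\zeta(0+))=0$, so $\psi(\zeta(a))/a$ is decreasing in $a=\varphi/(1-\varphi)$.\eop

The next theorem gives a sufficient condition for (\ref{rule}) in model (\ref{model}).

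\begin{thm}\label{suff}
If $\varphi\in\cG_n$ and $\psi_{n-1}$ is log-concave, then $\varphi\in\cP_n$.
\end{thm}
\pf We first show that $f$ and $g$ are log-concave and that $g/f$ is increasing. For $n=2$ we have $g=f=\psi_1$, so let $n\ge3$. The values $f(z)$ and $g(z)$ are the integrals of $\psi_{n-1}(z+y_3+\cdots+y_n)$ over the positive orthant and over the box $\prod_{i\ge3}[0,z_i]$, respectively. Both functions are log-concave, because marginals of log-concave functions are log-concave \cite{pre}.

Moreover, $g(z)/f(z)=\E\,q(U_z)$. Here $U_z$ has density proportional to $u^{n-3}\psi_{n-1}(z+u)$, and $q(u)$ is the probability that $u$ times a uniform point of the unit simplex lies in the box. The function $q$ is decreasing. By log-concavity, $U_z$ decreases with $z$ in the likelihood ratio order. Hence $g/f$ is increasing.

Fix $z_1<z_2$, and define $a,b$ by $g(z_1)/g(z_2)=e^{a(z_2-z_1)}$ and $f(z_1)/f(z_2)=e^{b(z_2-z_1)}$. Then $0\le a\le b$. If $a=0$, then $K(z_1)\le K(z_2)$ because $(1-\varphi)^2/f$ is increasing. If $a>0$, log-concavity gives $g(S)\le g(z_2)e^{-az_1}$, and so
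$$\frac{g(z_1)-g(S)}{g(z_2)-g(S)}\le\frac{e^{az_2}-1}{e^{az_1}-1}\le\frac{e^{bz_2}-1}{e^{bz_1}-1}=\frac{f(z_1)}{f(z_2)}\cdot\frac{1-e^{-bz_2}}{1-e^{-bz_1}}.$$
The function $f$ lies below $f(z_1)e^{-b(z-z_1)}$ on $(0,z_1)$ and above it on $(z_1,z_2)$. So the last factor is at most $(1-\varphi(z_2))/(1-\varphi(z_1))$. This ratio is at least $1$, and is therefore at most its own square. Thus $K(z_1)\le K(z_2)$, and Lemma \ref{crit} applies.\eop

\begin{coro}\label{neg}
The generators $(1-z)_+^{b}$ with $b\ge n-1$ belong to $\cP_n$. Hence, by Lemma \ref{lwil}, $\min_{\cP_n}\tau=\min_{\cG_n}\tau=-1/(2n-3)$.
\end{coro}

The following counterexample shows that $\psi_{n-1}$ cannot be replaced by $\varphi$ in Theorem \ref{suff}. Thus Theorem 4.1 of \cite{pkp} does not hold for model (\ref{model}) in any dimension $n\ge2$.

\begin{counterexample}\normalfont
For $n=2$, let $\varphi(z)=e^{-z}$ for $z\le1/2$, and $\varphi(z)=e^{-1/2}(3/2-z)_+$ otherwise. This generator is convex and log-concave. For $z_1=1/4$ and $z_2=3/4$ we get $K(z_1)>0=K(z_2)$, so $\varphi\notin\cP_2$.

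For $n\ge3$, let $m=16n$ and $\sigma=m^{-1/2}$. For $c>0$ put
$$\varphi(z)=e^{-z-z^2/(2m)}\,\frac{\cosh\sigma(z-c)}{\cosh\sigma c}.$$
This is a positive combination of the functions $e_{1\pm\sigma}$ of Lemma \ref{gauss}(i) below, so it lies in $\cG_n$. It is log-concave, since $h=f/\varphi$ satisfies $h'(z)=\sigma^2\tanh^2\sigma(z-c)$.

Put $H=-f'/f=h-h'/h$. If $\varphi\in\cP_n$, concavity of $f\circ\zeta$ means that $H(1-\varphi)^2$ is increasing, that is, $H'/H+2f/(1-\varphi)\ge0$. Let $b=1+c/m$ and $z=c+1/b$, and let $c\to\infty$. Then $H(z)\sim b$ and
$$H'(z)=h'-h''/h+(h'/h)^2\sim-\sigma^4/b^2,$$
whereas $f(z)=O(be^{-c})$. So $\varphi\notin\cP_n$ for large $c$.\hfill$\Box$
\end{counterexample}

\section{An upper bound on the dependence among the components}
In this section $n$ is large. We write $\tO(n^{-b})$ for a quantity bounded in absolute value by $Cn^{-b}(\log n)^C$, with $C$ an absolute constant. We first show that, on a long interval, every generator in $\cP_n$ is very close to an exponential times a quartic polynomial.

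\begin{lem}\label{quartic}
Let $\varphi\in\cP_n$, $\Lambda=(\log n)^3$ and $\varepsilon=e^{-\Lambda}$. Define $z_*$ by $\varphi(z_*)=\varepsilon$, and rescale the argument so that $f(z_*)=\varepsilon$. Then
\begin{equation}\label{tail}
\varphi(z_*+y)\le\varepsilon e^{-(1-\varepsilon)y},\qquad y\ge0.
\end{equation}
The interval $I=\{z\le z_*:\varphi(z)\le1-n^{-3}\}$ has length at most $2\Lambda$, and there is a polynomial $p$ of degree at most $4$ such that
\begin{equation}\label{expand}
\psi_i(z)=\varepsilon e^{z_*-z}\Big[\Big(1-\frac{d}{dz}\Big)^i\big(1+p(z)\big)+\tO(n^{-5/2})\Big],\qquad z\in I,\quad i=0,1,2.
\end{equation}
It satisfies $p(z_*)=p'(z_*)=0$ and $p''(z_*)\le\tO(n^{-5/2})$. On $I$, the functions $p,p',p''$ are $\tO(n^{-1})$, and $p''',p''''$ are $\tO(n^{-3/2})$.
\end{lem}
\pf By Lemma \ref{nec}, $(1-\varphi)f/\varphi$ is increasing. So $f/\varphi\ge1-\varepsilon$ on $[z_*,z_\infty)$, which gives (\ref{tail}). Differentiating $(1-\varphi)\psi_j/\varphi$ gives
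\begin{equation}\label{ratio}
\frac{\psi_{j+1}}{\psi_j}\le\frac{f}{\varphi(1-\varphi)},\qquad1\le j\le n-3.
\end{equation}
Hence the numbers $c_j=\psi_j(z_*)/\varepsilon$ satisfy $c_0=c_1=1$, $c_2\le1+2\varepsilon$, and $c_j\le(1-\varepsilon)^{-n}\le2$ for $j\le n-2$.

Put $m=n-1$. Reweight the law of $R$ in Lemma \ref{lwil} by $(1-z_*/R)_+^m/\varepsilon$, and under the new law let $V=m/(R-z_*)$. For $y\ge0$ and $j\le n-2$,
\begin{equation}\label{moments}
\varphi(z_*+y)=\varepsilon\,\E(1-yV/m)_+^m,\qquad c_j=\E V^j\prod_{i<j}(1-i/m).
\end{equation}
Thus $\E V=1$, and $\E V^j\le4$ for $j\le\sqrt m$.

We next bound both tails of $V$. For $V\le1$ we have $(1-V/\sqrt m)^m\ge e^{-\sqrt mV-1}$. So (\ref{tail}) at $y=\sqrt m$ gives $\E[e^{\sqrt m(1-V)};V\le1]\le3$. For $V>1$ we have $V-1\le V^q/q$, where $q=\lfloor\sqrt m/6\rfloor$. Together these give
$$\E\big[|V-1|^5\max(V,1)^j\big]=O(n^{-5/2}),\qquad0\le j\le q.$$
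In particular, $\E|V-1|^i=O(n^{-i/2})$ for $i\le5$. Let $J=\lceil(\log n)^4\rceil$. For $j\le J+2$ we obtain
\begin{align*}
\E V^j&=1+\sum_{i=2}^4\binom ji\E(V-1)^i+\tO(n^{-5/2}),\\
\prod_{i<j}\Big(1-\frac im\Big)&=1-\frac1m\binom j2+\frac1{m^2}\Big[2\binom j3+3\binom j4\Big]+\tO(n^{-3}).
\end{align*}
Multiply these and use $\binom j2^2=\binom j2+6\binom j3+6\binom j4$. By (\ref{moments}),
\begin{equation}\label{cj}
c_j=1+\sum_{l=2}^4\kappa_l\binom jl+\tO(n^{-5/2}),\qquad j\le J+2,
\end{equation}
where $\kappa_2=O(n^{-1})$ and $\kappa_3,\kappa_4=O(n^{-3/2})$ do not depend on $j$. The bound on $c_2$ gives $\kappa_2\le\tO(n^{-5/2})$.

Now let $z=z_*-y\in I$ with $y\le2\Lambda$, and let $i\le2$. Taylor's theorem gives, for some $\xi\in[z,z_*]$,
$$\frac{\psi_i(z)}{\varepsilon}=\sum_{j<J}c_{i+j}\frac{y^j}{j!}+\frac{\psi_{i+J}(\xi)}{\varepsilon}\,\frac{y^J}{J!}.$$
By Lemma \ref{nec}, $\psi_{i+J}(\xi)\le c_{i+J}/(1-\varphi(\xi))\le2n^3$. So the remainder is at most $2n^3e^\Lambda(2e\Lambda/J)^J=O(n^{-3})$. Insert (\ref{cj}), and extend the sum of its polynomial part to all $j$, at a further cost of $O(n^{-3})$. Since
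$$\sum_{j\ge0}\binom{i+j}{l}\frac{y^j}{j!}=\frac{d^i}{dy^i}\Big(\frac{y^le^y}{l!}\Big),$$
we get (\ref{expand}) for $y\le2\Lambda$, with $p(z)=\sum_{l=2}^4\kappa_l(z_*-z)^l/l!$. If $I$ contained $z_*-2\Lambda$, this would give $\varphi(z_*-2\Lambda)\sim e^\Lambda>1$. So $I$ has length at most $2\Lambda$, and the bounds on $p$ follow.\eop

We can now bound the cross-ratio $\varphi\varphi''/f^2$ of Oakes \cite{oak}, and with it Kendall's tau.

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for all large $n$ and all $\varphi\in\cP_n$,
$$\frac{\varphi(x)\varphi''(x)}{\varphi'(x)^2}\le1+\frac{C}{n^{1+\sqrt2}\log n}\qquad\text{whenever }0<\varphi(x)\le1-n^{-3},$$
and $\tau(\varphi)\le C/(n^{1+\sqrt2}\log n)$.
\end{thm}
\pf If $\varphi(x)\le n^{-3}$, the first claim follows from (\ref{ratio}) with $j=1$. Otherwise we use Lemma \ref{quartic}. Then $x\in I$ and $z_*-x\ge\Lambda-3\log n-1$. By (\ref{expand}), at the point $x$,
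$$\frac{\varphi\varphi''}{f^2}-1=\frac{(1+p)p''-p'^2}{(1+p-p')^2}+\tO(n^{-5/2})\le2\max(p'',0)+\tO(n^{-5/2}).$$
Since $5/2>1+\sqrt2$, it suffices to bound $p''(x)$ when $p''(x)>0$. In that case the bounds on $p''(z_*)$ and $p'''$ show that $p''=\tO(n^{-3/2})$ throughout $I$. The same then holds for $p'$ and $p$, so products of two such terms are $\tO(n^{-3})$.

Put
$$\mu=3+2\sqrt2,\qquad N=n-2,\qquad t=\log(1+N/\mu),\qquad z=x+(1+\sqrt2)t.$$
We apply Lemma \ref{nec} to $\psi=\Delta_t^N\varphi$ at $z$. Since (\ref{expand}) gives $f(z),\varphi(z)=O(e^{x-z})$, we get
\begin{equation}\label{test}
\Big(\log\frac\psi\varphi\Big)'(z)\ge-\frac{f(z)}{1-\varphi(z)}\ge-O(n^{-1-\sqrt2}).
\end{equation}

To evaluate the left side, let $w_j=(-1)^j\binom Nje^{-jt}$. Then $|w_j|\le\mu^j/j!$, and $W=\sum_jw_j=(1+\mu/N)^{-N}\ge e^{-\mu}$. For $j\le\log n$, the point $z+jt$ lies in $I$. For every $j\le N$, both $\varphi(z+jt)$ and $f(z+jt)$ are $O(\varphi(z)e^{-jt})$. This follows from (\ref{tail}), (\ref{expand}) and the convexity bound $f(u)\le\varphi(u-1)$. So the terms with $j>\log n$ contribute $O(n^{-3}\varphi(z))$ to $\psi(z)$ and $\psi'(z)$. They also contribute $O(n^{-3})$ to $\sum_j|w_j|j^4$. Therefore (\ref{expand}) gives
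$$\Big(\log\frac\psi\varphi\Big)'(z)=\frac1W\sum_{j=0}^Nw_j\big(p'(z+jt)-p'(z)\big)+\tO(n^{-5/2}).$$
By the binomial theorem, the sums $W^{-1}\sum_jw_jj^l$ for $l=1,2,3$ are
$$-\mu,\qquad\mu^2-\mu+O(1/n),\qquad-\mu^3+3\mu^2-\mu+O(1/n).$$
Since $p'$ has degree at most $3$, it follows that
$$\Big(\log\frac\psi\varphi\Big)'(z)=-\mu t\Big[p''(z)-\frac{\mu-1}2\,t\,p'''(z)+\frac{\mu^2-3\mu+1}6\,t^2p''''(z)\Big]+\tO(n^{-5/2}).$$
Our choice of $\mu$ solves $\mu^2-6\mu+1=0$, and it gives
$$\frac{\mu-1}2=1+\sqrt2,\qquad\frac{\mu^2-3\mu+1}6=\frac{(1+\sqrt2)^2}2.$$
So the bracket is the full Taylor expansion of $p''(z-(1+\sqrt2)t)=p''(x)$. As $t\sim\log n$, (\ref{test}) yields $p''(x)\le O(n^{-1-\sqrt2}/\log n)$. This proves the first claim.

Finally, let $\varphi(x_0)=1-n^{-3}$. The part of the first integral in (\ref{tau}) over $(0,x_0)$ contributes at most $2\int_0^{x_0}z\varphi''dz\le2n^{-3}$ to $\tau(\varphi)$. The rest is bounded by the first claim and the second part of (\ref{tau}).\eop

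\section{Generators attaining the upper bound}
The construction uses two Gaussian tails. The following lemma controls all their iterated differences at once. Part (ii) is an instance of the alternating sign property of the Mayer series of a repulsive lattice gas; see Scott and Sokal \cite{ss}. We give a direct proof. Recall that $h$ is completely monotone if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$.

\begin{lem}\label{gauss}
Let $m>0$, $v_0=2\sqrt{n/m}$ and $e_v(z)=\exp(-vz-z^2/(2m))$.
\begin{enumerate}
\item[(i)] If $v>v_0$ and $j\le n$, then $(-1)^je_v^{(j)}>0$ on $[0,\infty)$.
\item[(ii)] Let $1\le N\le n$ and $t_1,\ldots,t_N>0$, and put $\ell(v)=\log\big(\Delta_{t_1}\cdots\Delta_{t_N}e_v(0)\big)$ for $v>v_0$. Then $-\ell$ is completely monotone, and $0<\ell'(v)\le n/(v-v_0)$.
\end{enumerate}
\end{lem}
\pf We have $(-1)^je_v^{(j)}(z)=e_v(z)\prod_{i=1}^j(v+z/m-\xi_i/\sqrt m)$, where the $\xi_i$ are the zeros of the Hermite polynomial $He_j$. These are real and satisfy $|\xi_i|\le2\sqrt j$ \cite{sze}. This proves (i).

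The quantity $D_N(v)=\Delta_{t_1}\cdots\Delta_{t_N}e_v(0)$ is the integral of $(-1)^Ne_v^{(N)}(y_1+\cdots+y_N)$ over $\prod_i[0,t_i]$. The integrand is positive, and its logarithmic derivative in $v$ is at most $n/(v-v_0)$. So the same is true of $D_N$.

For complete monotonicity we use induction, starting from $D_0=1$. Suppose that $\Phi=-\log D_{N-1}$ is completely monotone. The identity $e_v(z+t)=e_v(z)e_{v+z/m}(t)$ gives
$$D_N=D_{N-1}(1-Y),\qquad Y(v)=e_v(t_N)\exp\big(\Phi(v)-\Phi(v+t_N/m)\big).$$
The difference $\Phi(v)-\Phi(v+t_N/m)$ is completely monotone. So $Y$ is completely monotone and strictly decreasing. Also $0<Y<1$, because $D_N>0$. Hence $-\log D_N=\Phi+\sum_{j\ge1}Y^j/j$ is completely monotone and strictly decreasing. Being convex as well, it has a negative derivative.\eop

We now fix the parameters
\begin{gather*}
T=\log n+3,\qquad d=1+\frac{\sqrt2}3T,\qquad L=T+3d=(1+\sqrt2)T+3,\\
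\rho^2=4d^2-\frac23T^2-1=d^2+2\sqrt2\,T+2,\qquad\sigma^4=\frac{e^{-L}}{1000(\log n)^2},\qquad\frac1m=\sigma^2(1-\sigma^2\rho^2),
\end{gather*}
with $\rho,\sigma>0$, and define
\begin{equation}\label{gen}
\varphi(z)=\int_z^\infty f(w)\,dw,\qquad f(z)=c_0\,e^{-z-z^2/(2m)}\cosh\sigma(z+d),
\end{equation}
where $c_0$ makes $\varphi(0)=1$. For the rest of this section $n$ is large, and every $o(1)$ in the proof that $\varphi\in\cP_n$ is uniform in all the other variables.

The number $m$ has order $n^{(1+\sqrt2)/2}\log n$, so $v_0=O(n^{-1/10})$. Since $f$ is a positive combination of $e_{1-\sigma}$ and $e_{1+\sigma}$, Lemma \ref{gauss}(i) gives $\varphi\in\cG_n$. Dominated convergence gives $c_0\to1$. Note also that $\rho\le T$ and $\sigma T^2\to0$.

Fix $z_3,\ldots,z_n>0$, let $g=\Delta_{z_3}\cdots\Delta_{z_n}f$, and put
$$H=-f'/f,\qquad\eta=-g'/g,\qquad r=f/(1-\varphi).$$
Let $\ell$ be the function of Lemma \ref{gauss}(ii) for these increments. Define
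$$k(v)=\frac{\ell(v+\sigma)-\ell(v-\sigma)}{2\sigma},\qquad u(v)=-\frac{k'(v)}{k(v)},\qquad B(v)=\frac{\ell'(v+\sigma)+\ell'(v-\sigma)}2.$$
Given $z>0$, we evaluate these at $v=1+z/m$ and write $y=z+d$ and $x=y-k$. Then
\begin{equation}\label{gform}
g(z)=\frac{c_0}2e_1(z)\big(e^{\sigma y+\ell(v-\sigma)}+e^{-\sigma y+\ell(v+\sigma)}\big)=c_0e_1(z)\,e^{(\ell(v+\sigma)+\ell(v-\sigma))/2}\cosh\sigma x.
\end{equation}
Differentiation gives
\begin{equation}\label{rates}
H=v-\sigma\tanh\sigma y,\qquad\eta=v-\frac Bm-\sigma\Big(1+\frac{ku}m\Big)\tanh\sigma x.
\end{equation}
Let $A(x,y)$ be the mean of $\tanh^2\sigma w$ over $w\in[x,y]$. On at least half of this interval $|w|\ge(y-x)/4$. Hence, for any real $x<y$,
\begin{equation}\label{mean}
A(x,y)\ge\tfrac12\tanh^2\big(\sigma(y-x)/4\big)\ge\tfrac1{50}\min\big(\sigma(y-x),1\big)^2.
\end{equation}

\begin{lem}\label{kub}
For $v\ge1$ the following hold.
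\begin{enumerate}
\item[(i)] $0<B\le2n$ and $0<ku\le5n$.
\item[(ii)] $B\ge k\,\sigma u\coth\sigma u$.
\item[(iii)] If $k\ge d$, then $u\le T$.
\end{enumerate}
\end{lem}
\pf By Lemma \ref{gauss}, $k$ is completely monotone on $(v_0+\sigma,\infty)$, hence log-convex, and $0<k(v)\le n/(v-v_0-\sigma)$. So $0<-k'(v)\le2k(v-1/2)\le5n$. The bound on $B$ is immediate from Lemma \ref{gauss}.

For (ii), Bernstein's theorem gives $\ell'(v+w)=\int e^{-ws}d\nu(s)$ for $w>v_0-v$, with a measure $\nu$ on $(0,\infty)$. Under the probability measure $\sinh(\sigma s)\,d\nu(s)/(k\sigma s)$, the mean of $s$ is $u$, and the mean of $\sigma s\coth\sigma s$ is $B/k$. Since $s\coth s$ is convex, Jensen's inequality applies.

For (iii), let $v'=1/\log n$. Then $k(v')\le2n\log n$, while $k(v)\ge d\ge0.4\log n$. Log-convexity gives
$$u\le\frac{\log k(v')-\log k(v)}{v-v'}\le\frac{\log5n}{1-1/\log n}\le T.$$\eop

The next lemma is the central estimate of the construction.

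\begin{lem}\label{key}
For all $z>0$, $\eta(z)\le H(z)+r(z)/2$.
\end{lem}
\pf We have $\sigma(\tanh\sigma y-\tanh\sigma x)=\sigma^2k(1-A(x,y))$. So (\ref{rates}) and Lemma \ref{kub}(ii) give $\eta-H\le-\sigma^2k\,\Xi$, where
$$\Xi=A(x,y)-1+(1-\sigma^2\rho^2)\,\sigma u\,(\coth\sigma u+\tanh\sigma x).$$
Put $Q(y)=(y-T)^2/4-2T^2/3=(3y^2-6yT-5T^2)/12$. Since $y-T=4d+z-L$, the choice of $\rho$ gives
\begin{equation}\label{Q}
Q(z+d)-\rho^2=1+2d(z-L)+\tfrac14(z-L)^2\ge1-2d(L-z)_+.
\end{equation}

\emph{Case 1: $x\ge0$.} Let $y'=\min(y,L+d)$. Then $A(x,y)\ge A(0,y')$, and so
$$\Xi\ge A(0,y')-\sigma^2\rho^2=\sigma^2\big(y'^2/3-\rho^2+o(1)\big).$$
Since $y'^2/3\ge Q(y')$, inequality (\ref{Q}) gives $\Xi\ge-2d\sigma^2(L-z)_+$. If $z<L$, we also have $k\le y\le100T$.

In the other two cases $x<0$. Then $k>y\ge d$, so $u\le T$ by Lemma \ref{kub}(iii).

\emph{Case 2: $x<0$ and $k\ge100T$.} Let $M=\min(\sigma k,1)$. Then $M\ge100\sigma T$ and $|\tanh\sigma x|\le M$. By (\ref{mean}),
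$$\Xi\ge M^2/50-\sigma^2\rho^2-\sigma TM>0.$$

\emph{Case 3: $x<0$ and $k<100T$.} Now $|x|$, $y$ and $u$ are $O(T)$, and Taylor expansion gives
$$\Xi=\sigma^2\Big(\frac{x^2+xy+y^2+u^2+3ux}3-\rho^2+o(1)\Big).$$
The minimum of the fraction over real $x$ is $(3y^2-6yu-5u^2)/12$. This is at least $Q(y)$, because $0\le u\le T$. So again $\Xi\ge-2d\sigma^2(L-z)_+$.

In all cases, $\eta-H\le200\,Td\,\sigma^4(L-z)_+$. This bound is zero for $z\ge L$. For $z<L$ it is at most $200(\log n)^2\sigma^4e^{L-z}=e^{-z}/5$, while $r(z)\ge f(z)\ge(1-o(1))e^{-z}$.\eop

We also need the fact that $f$ and $g$ are almost log-concave.

\begin{lem}\label{tangent}
There is $\omega=\omega_n\to0$ such that, whenever $z>0$ and $z+w>0$,
$$g(z+w)\le g(z)\exp\big(-w\eta(z)+\omega\min(|w|,1)\big).$$
The same inequality holds with $f,H$ in place of $g,\eta$.
\end{lem}
\pf Let $g_\pm$ be the two summands in (\ref{gform}). Since $\ell$ is concave, $(\log g_\pm)''\le-1/m$. At $z$, put $\pi_\pm=g_\pm/g$ and $\eta_\pm=-g_\pm'/g_\pm$. Then $\eta=\sum\pi_\pm\eta_\pm$ and $|\eta_+-\eta_-|=2\sigma'$, where $\sigma'=\sigma(1+ku/m)$. By Lemma \ref{kub}(i), $m\sigma'^2=1+o(1)$. Hoeffding's lemma \cite{hoe} and the bound $|\eta_\pm-\eta|\le2\sigma'$ give
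$$\frac{g(z+w)}{g(z)}\le e^{-w^2/(2m)}\sum\pi_\pm e^{-w\eta_\pm}\le\exp\Big(-w\eta-\frac{w^2}{2m}+\min\Big(\frac{\sigma'^2w^2}2,\,2\sigma'|w|\Big)\Big).$$
The sum of the last two terms in the exponent is negative if $|w|\ge5\sqrt m$. Otherwise it is at most $o(1)\,w^2/m\le o(1)\min(|w|,1)$. For $f$, the same argument applies with $\ell=0$ and $\sigma'=\sigma$.\eop

\begin{thm}\label{lower}
There is an absolute constant $c>0$ such that, for all large $n$, the generator (\ref{gen}) belongs to $\cP_n$ and satisfies $\tau(\varphi)\ge c/(n^{1+\sqrt2}\log n)$.
\end{thm}
\pf By (\ref{rates}) and Lemma \ref{kub}(i), $\eta\ge1/2$ and $H\ge1/2$. Put $\gamma(z,w)=-g'(z)/(g(z)-g(z+w))$. For the function $K$ of Lemma \ref{crit}, with $S$ fixed,
$$(\log K)'(z)=H(z)+2r(z)-\gamma(z,S-z).$$
The interval $[z_1,z_2]$ is symmetric about $S/2$. So $K(z_1)\le K(z_2)$ will follow if we show that
\begin{equation}\label{goal}
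\gamma(z,w)+\gamma(w,z)\le H(z)+H(w)+2r(z)+2r(w),\qquad0<z\le w.
\end{equation}

Let $b(a,w)=a/(e^{aw}-1)$ for $a,w>0$. Its derivative in $a$ lies in $[-1/2,0]$. Since $1-e^{-w\eta}\ge(1-e^{-1/2})\min(w,1)$, Lemma \ref{tangent} gives
$$\gamma(z,w)\le\eta(z)+(1+\omega')\,b(\eta(z),w)$$
for some positive $\omega'=\omega'_n\to0$. The right side is increasing in $\eta(z)$, and $b$ is decreasing in its first argument. Hence Lemma \ref{key} gives, for all $z,w>0$,
\begin{equation}\label{gamma}
\gamma(z,w)\le H(z)+r(z)/2+(1+o(1))\,b(H(z),w).
\end{equation}
Next, Lemma \ref{tangent} for $f$ and the inequality $(\log f)''\ge-1/m$ give
$$1-\varphi(w)\le e^\omega f(z)\int_0^we^{(z-s)H(z)}ds,\qquad f(w)\ge f(z)\,e^{(z-w)H(z)-(w-z)^2/(2m)}.$$
Dividing, we obtain for all $z,w>0$
\begin{equation}\label{br}
b(H(z),w)\le e^{\omega+(w-z)^2/(2m)}\,r(w).
\end{equation}

Suppose that $0\le w-z\le100T$. Then (\ref{br}) gives
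$$b(H(z),w)+b(H(w),z)\le(1+o(1))(r(z)+r(w)),$$
and (\ref{goal}) follows from (\ref{gamma}). Suppose instead that $w-z>100T$. We have
\begin{equation}\label{Hprime}
H'(s)=\sigma^2\big(\tanh^2\sigma(s+d)-\sigma^2\rho^2\big),
\end{equation}
so (\ref{mean}) shows that $H(w)\ge H(z)$. Therefore
$$b(H(w),z)+b(H(z),w)\le\big(1+e^{-(w-z)/2}\big)\,b(H(z),z)\le(1+o(1))\,r(z),$$
and (\ref{goal}) follows again. Thus $\varphi\in\cP_n$.

It remains to estimate Kendall's tau. Since $f(z)=\int_z^\infty Hf\,dw$, formula (\ref{tau}) reads
$$\tau(\varphi)=2\iint_{0<z<w}zf(z)f(w)\big(H(z)-H(w)\big)\,dw\,dz.$$
By (\ref{Hprime}) and $\tanh^2s\le s^2$,
$$H(z)-H(w)\ge\sigma^4\Big[(\rho^2-d^2)(w-z)-d(w^2-z^2)-\frac{w^3-z^3}3\Big].$$
As $n\to\infty$, $f(z)\to e^{-z}$ and $f(z)\le2e^{-z/2}$. So the integrals of $w-z$ and $w^2-z^2$ against $2zf(z)f(w)$ over $0<z<w$ tend to $1/2$ and $2$, and that of $w^3-z^3$ stays bounded. Hence
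$$\tau(\varphi)\ge\sigma^4\big(\sqrt2\,T-2d+o(T)\big)=\Big(\frac{\sqrt2}3+o(1)\Big)\sigma^4T.$$
Since $e^{-L}$ is a constant multiple of $n^{-1-\sqrt2}$, the theorem follows.\eop

\section{Parallel systems with a shared frailty}
A frailty generator has the form $\varphi(z)=\E e^{-zV}$ with $V>0$, and it belongs to every $\cG_n$. If $V'$ is an independent copy of $V$, then \cite{oak}
\begin{equation}\label{tauV}
\tau(\varphi)=\E\Big(\frac{V-V'}{V+V'}\Big)^2.
\end{equation}
For these generators the admissible dependence is exponentially small.

\begin{thm}\label{frailty}
Let $n\ge3$, let $\varphi(z)=\E e^{-zV}$ belong to $\cP_n$, and let $\lambda$ be the essential infimum of $V$.
\begin{enumerate}
\item[(i)] We have $\lambda>0$, $P(V=\lambda)>0$ and $P(\lambda<V<2\lambda)=0$.
\item[(ii)] As $n\to\infty$, uniformly over these generators,
$$P(V\ne\lambda)\le(2+o(1))\,2^{-n},\qquad\tau(\varphi)\le(4/9+o(1))\,2^{-n}.$$
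\end{enumerate}
Conversely, for $q=1/(2^{n-1}+1)$ the generator $(1-q)e^{-z}+qe^{-2z}$ belongs to $\cP_n$, and it attains both bounds in (ii) asymptotically.
\end{thm}
\pf As $z\to\infty$, $f/\varphi\to\lambda$. By Lemma \ref{nec}, $0<(1-\varphi)f/\varphi\le\lambda$. So $\lambda>0$, and we rescale to $\lambda=1$. Then $\varphi(z)\le e^{-z}$, and
$$\E(V-1)e^{-zV}=f-\varphi\le\frac{\varphi^2}{1-\varphi}=O(e^{-2z})\qquad\text{as }z\to\infty.$$
This forces $P(1<V<2)=0$. Since the essential infimum is $1$, we get $P(V=1)>0$. This proves (i).

In Lemma \ref{crit}, divide by $z_3\cdots z_n$ and let these variables tend to $0$, so that $g$ is replaced by $\psi_{n-1}$. Then let $z_2\to\infty$ with $z_1=z$ fixed. By (i), $K(z_2)\to1-e^{-z}$. Therefore
\begin{equation}\label{frbound}
\E V^{n-1}e^{-zV}\le\frac{f(z)(1-e^{-z})}{(1-\varphi(z))^2}\le\frac{f(z)}{1-e^{-z}}.
\end{equation}
Take $z=1/v$ with $v\ge1$. Since $f(z)\le1/(ez)$, the right side is at most $v^2$. So $P(v\le V\le2v)\le e^2v^{3-n}$. Summing over dyadic intervals gives
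\begin{equation}\label{frtail}
P(V\ge v)\le2e^2v^{3-n},\qquad n\ge4.
\end{equation}
In particular, $q_0=P(V\ne1)=O(2^{-n})$.

Next take $z=\log n$ in (\ref{frbound}). Then $f(z)\le1/n$, and for large $n$ the function $v^{n-1}e^{-zv}$ is increasing on $[2,3]$. Hence
$$\frac{1-q_0}n+\frac{2^{n-1}}{n^2}P(2\le V\le3)\le\frac1{n-1}.$$
So $2^{n-1}P(2\le V\le3)\le n/(n-1)+nq_0=1+o(1)$. With (\ref{frtail}), this proves the first bound in (ii). For fixed $\delta>0$, formula (\ref{tauV}) gives
$$\tau(\varphi)\le2q_0\Big(\frac{1+\delta}{3+\delta}\Big)^2+2P(V\ge2+\delta)+q_0^2.$$
The last two terms are $o(2^{-n})$. Letting $\delta\to0$ proves the second bound.

For the converse, write $x=e^{-z}$ and $x_i=e^{-z_i}$. Then $1-\varphi=(1-x)(1+qx)$ and $f=x(1-q+2qx)$. The function $g$ is a positive multiple of $x+ax^2$, where
$$a=\frac{2q}{1-q}\prod_{i\ge3}(1+x_i)\le1.$$
Up to a common positive factor, $K(z_1)$ and $K(z_2)$ are the values at $x_1$ and $x_2$ of
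$$x\longmapsto\frac{(1+qx)^2}{1-q+2qx}\cdot\big[(1-x)(1+ax_1x_2+ax)\big].$$
The fraction is decreasing on $[0,1]$ because $1-q+2qx\le1+qx$. The bracket is decreasing because $a\le1$. Since $x_1>x_2$, Lemma \ref{crit} gives $\varphi\in\cP_n$. By (\ref{tauV}), $\tau(\varphi)=2q(1-q)/9$.\eop

\section{Applications}
Suppose that a designer divides a fixed total of odds ratios among $n$ components following model (\ref{model}). By Corollary 3.2 of \cite{pkp}, a more even division is always at least as good for a series system, whatever the generator. For the same components in parallel, this advice is valid for all divisions and mission times exactly when $\varphi\in\cP_n$. Theorem \ref{suff} gives a condition that can be checked directly. Theorem \ref{upper} shows that the advice fails for some pair of divisions once Kendall's tau exceeds $C/(n^{1+\sqrt2}\log n)$ and $n$ is large.

A common environment is often modelled by a shared frailty. Gamma and positive stable frailties have no atoms. So, by Theorem \ref{frailty}(i), every Clayton or Gumbel survival copula with positive dependence violates (\ref{rule}) for every $n\ge3$, however weak the dependence. By Theorem \ref{frailty}(ii), any frailty copula with Kendall's tau $\tau>0$ violates it once $n$ exceeds $\log_2(1/\tau)$ plus an absolute constant. This covers the positively dependent Frank, Joe and Ali--Mikhail--Haq families. The same conclusions hold in actuarial terms when the $X_i$ are claim sizes following model (\ref{model}) and $X_{n:n}$ is the largest claim.

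The reversed hazard rate order, considered in Theorem 4.2 of \cite{pkp}, implies the usual stochastic order. Our upper bounds therefore also apply to the reversed hazard rate version of (\ref{rule}) in model (\ref{model}). We have not determined whether they are sharp for that stronger order.

\end{document}
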